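# The stochastic complexity of norm observable operator models, and clocks found in coin tosses

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how much a real *norm observable operator model* (norm-OOM) can fit. For every fixed dimension $m$ and alphabet size $\ell\ge2$, the minimax regret and the minimax redundancy on sequences of length $N$ both equal $\frac12(\ell-1)m^2\log N+\mathcal O(1)$, with exactly one exception. For $m=\ell=2$, the class containing the probability clock of Zhao and Jaeger, both equal $2\log N+\log\log N+\mathcal O(1)$.

The exception changes the outcome of model selection. Suppose the dimension is chosen, below a known bound, by the *Bayesian information criterion* (BIC) with $(\ell-1)m^2$ parameters. For almost every norm-OOM source the choice is eventually correct, unless the source is a coin. On the tosses of any nondegenerate coin, BIC almost surely prefers a two-dimensional clock infinitely often.

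## 1 Introduction

Zhao and Jaeger [18] introduced norm-OOMs as a variant of observable operator models [9] in which probabilities are squared norms. Three points of their report lead to the present one.

- Every real $m\ell\times m$ matrix with orthonormal columns is a valid model.
- A two-dimensional model on two letters can already oscillate like a probability clock.
- In their experiments, maximum-likelihood fits get worse on test data as the dimension grows.

It is therefore natural to ask:

(Q1) *How large is the class of $m$-dimensional norm-OOMs, measured by the total likelihood it can give to data?*

(Q2) *Does the usual penalty of $\frac12\log N$ per identifiable parameter find the true dimension?*

Theorem 1 answers (Q1) up to a bounded term for every fixed $m$ and $\ell$. It covers the whole class, without any mixing or irreducibility assumption. Theorem 3 answers (Q2) for almost every source, given an upper bound on the dimension. Each answer has a single exception, and clocks cause both.

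Informally, a clock of small amplitude $r$ keeps its phase for about $r^{-2}$ steps. Its mean speed can then be measured to accuracy $r/\sqrt N$ instead of $1/\sqrt N$. The number of distinguishable clocks thus contains the divergent integral $\int dr/r$. We show that no such divergence occurs for any other $(m,\ell)$.

Earlier work on norm-OOMs concerns learning and expressiveness [17, 18]. The formula $\frac d2\log N+\mathcal O(1)$ is classical for regular $d$-parameter families with finite Fisher volume [12], but norm-OOMs can mix arbitrarily slowly and are not covered. For hidden Markov models (HMMs), the bounds in [4, 7] code the hidden path, which a norm-OOM does not have. BIC [14] is strongly consistent for the order of a Markov chain [3]; for order selection in HMMs see [4, 19].

The closest geometric work is the local theory of irreducible quantum Markov chains modulo conjugation [5, 6]. Enhanced precision near a closing spectral gap was observed in [10], and fast estimation of a frequency is classical [8]. Our questions require estimates that remain uniform as irreducibility is lost. Borrowed techniques are credited where they are used.

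Section 2 fixes notation and treats word frequencies. Sections 3 and 4 answer (Q1) and (Q2), and Section 5 lists what remains open. The longer proofs are in Appendix A.

## 2 An Overview of Norm-OOMs

### 2.1 Models and notation

Let $O=\{1,\dots,\ell\}$ with $\ell\ge2$. Let $\mathcal V_m$ be the set of real $m\ell\times m$ matrices $\varphi$ with $\varphi^{\mathsf T}\varphi=I$, each cut into $m\times m$ blocks $\varphi_a$, $a\in O$. For a word $\bar a=a_1\cdots a_n$ put $\varphi_{\bar a}=\varphi_{a_n}\cdots\varphi_{a_1}$. A *norm-OOM* consists of $\varphi\in\mathcal V_m$ and a unit vector $u$. It describes the process $(Y_t)$ with
$$P_{\varphi,u}(\bar a)=\|\varphi_{\bar a}u\|^2 .$$
We write $Y^n=Y_1\cdots Y_n$. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. The maximum likelihood of a word is
$$\hat P_m(\bar a)=\max_{\varphi\in\mathcal V_m}\|\varphi_{\bar a}\|^2 .$$

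The set $\mathcal V_m$ is a compact connected analytic manifold of dimension $d_m+k_m$, where
$$d_m=(\ell-1)m^2,\qquad k_m=m(m-1)/2 .$$
"Almost every" and "vol" refer to its uniform probability measure. This is the law of the Gram–Schmidt construction of [18] applied to Gaussian vectors. The orthogonal group $G_m$, of dimension $k_m$, acts by conjugation: $(g\cdot\varphi)_a=g\varphi_ag^{\mathsf T}$. The action preserves vol and every $\|\varphi_{\bar a}\|$.

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. They may depend on $\ell$, on the dimensions and on objects declared fixed, but not on $N$.

### 2.2 Word frequencies

Put $T_\varphi X=\sum_a\varphi_a^{\mathsf T}X\varphi_a=\varphi^{\mathsf T}(I_\ell\otimes X)\varphi$. This map is a contraction and fixes $I$. We shall use the following fact.

(F) *If $X$ is symmetric and $T_\varphi X=X$, then the top eigenspace of $X$ is invariant under all $\varphi_a$.*

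Indeed, if $Xu=xu$ with $x$ the top eigenvalue, then $x\|u\|^2=\sum_a(\varphi_au)^{\mathsf T}X\varphi_au\le x\|u\|^2$, so equality holds in every term.

Call $\varphi$ *irreducible* if the $\varphi_a$ have no common proper nonzero invariant subspace. Let $J(\varphi)$ be the determinant of $1-T_\varphi$ on symmetric matrices modulo $\mathbb RI$. A contraction has no nontrivial Jordan block at $1$, so (F) gives $J(\varphi)\neq0$ for irreducible $\varphi$.

If $J(\varphi)\ne0$, each nonempty word $\bar b$ determines a number $F_{\bar b}(\varphi)$ and a traceless symmetric matrix $X_{\bar b}$ through
$$\varphi_{\bar b}^{\mathsf T}\varphi_{\bar b}=F_{\bar b}(\varphi)\,I+X_{\bar b}-T_\varphi X_{\bar b}. \tag{2.1}$$
By Cramer's rule, $J$, $JF_{\bar b}$ and $JX_{\bar b}$ are polynomials in $\varphi$. Both $J$ and $F_{\bar b}$ are invariant under conjugation. For $\bar a\in O^N$, let $\hat F_{\bar b}(\bar a)$ be the number of occurrences of $\bar b$ in $\bar a$, divided by $N$.

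**Lemma 1** *Fix $\bar b$ and $C_0$. Let $J(\varphi)\ne0$, and let $\psi$ be a complex matrix with $\|\psi-\varphi\|\le C_0N^{-1/2}$ and $\|\psi^*\psi-I\|\le C_0/N$. For every unit vector $u$ and every $t\ge0$, the sum of $\|\psi_{\bar a}u\|^2$ over the words $\bar a\in O^N$ with*
$$|\hat F_{\bar b}(\bar a)-F_{\bar b}(\varphi)|\ge \frac{t}{|J(\varphi)|\sqrt N}$$
*is at most $Ce^{-ct^2}$.* — Proved in Appendix A.1.

In particular, under $P_{\varphi,u}$ the frequency of $\bar b$ converges almost surely to $F_{\bar b}(\varphi)$.

Now let $\varphi$ be irreducible, and take $\Pi\succeq0$ of trace one with $\sum_a\varphi_a\Pi\varphi_a^{\mathsf T}=\Pi$. Its range is invariant, so $\Pi\succ0$. By (2.1), $F_{\bar b}(\varphi)=\operatorname{tr}(\varphi_{\bar b}\Pi\varphi_{\bar b}^{\mathsf T})$. These numbers define a stationary law $\mu_\varphi$ with $P_{\varphi,u}\ll\mu_\varphi$. It is ergodic, because its word frequencies converge to constants.

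The next lemma shows that $d_m$ is the number of identifiable parameters.

**Lemma 2** *Almost every $\varphi\in\mathcal V_m$ is irreducible. There are $d_m$ words, with frequency vector $F^m=(F_{\bar b_1},\dots,F_{\bar b_{d_m}})$, and a polynomial $\Phi_m$ such that:*

(i) *at almost every $\varphi\in\mathcal V_m$, the map $F^m$ is a submersion and $\Phi_m(F^m(\varphi))\neq0$;*

(ii) *$\Phi_m(F^m(\psi))=0$ whenever $\psi\in\mathcal V_{m'}$, $m'<m$ and $J(\psi)\ne0$.*

— Proved in Appendix A.2.

We fix these words and write $\hat F^m$ for their empirical frequencies.

## 3 The Stochastic Complexity of Norm-OOMs

Define
$$S_m(N)=\sum_{\bar a\in O^N}\hat P_m(\bar a),\qquad R_m(N)=\inf_W\ \sup_{\varphi,u}\ \mathrm{KL}(P_{\varphi,u}\,\|\,W),$$
where $W$ ranges over distributions on $O^N$. The number $\log S_m(N)$ is the minimax regret, or *stochastic complexity* [12, 15], and $R_m(N)$ is the minimax redundancy. Taking $W=\hat P_m/S_m(N)$ shows that $R_m(N)\le\log S_m(N)$.

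**Theorem 1** *Fix $m\ge1$ and $\ell\ge2$. As $N\to\infty$, both $\log S_m(N)$ and $R_m(N)$ equal*
$$\begin{cases}\frac12(\ell-1)m^2\log N+\mathcal O(1)&\text{if }(m,\ell)\ne(2,2),\\[2pt] 2\log N+\log\log N+\mathcal O(1)&\text{if }(m,\ell)=(2,2).\end{cases}$$

We bound $S_m$ from above in Subsection 3.1 and $R_m$ from below in Subsection 3.3.

### 3.1 Counting models up to conjugation

On $\mathcal V_m$ put
$$\rho(\varphi,\psi)=\|I-\varphi^{\mathsf T}\psi\|^{1/2}.$$
This is a matrix version of the nonisotropic metric on a complex sphere [13]. We have $\|\varphi-\psi\|\le\sqrt2\,\rho(\varphi,\psi)$, and the triangle inequality then follows from
$$I-\varphi^{\mathsf T}\chi=(I-\varphi^{\mathsf T}\psi)+(I-\psi^{\mathsf T}\chi)+(\varphi-\psi)^{\mathsf T}(\psi-\chi).$$
Conjugation is an isometry for $\rho$.

Let $\mathcal N_N\subset\mathcal V_m$ be a maximal set of points whose orbits are at pairwise distance greater than $N^{-1/2}$. The *tube* of a point of $\mathcal N_N$ is the union of all conjugates of the ball of radius $\frac12N^{-1/2}$ around it. Distinct tubes are disjoint.

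**Lemma 3** *If $(m,\ell)\ne(2,2)$, a measurable set $A\subseteq\mathcal V_m$ contains at most $CN^{d_m/2}\operatorname{vol}(A)^c$ tubes. If $(m,\ell)=(2,2)$, there are at most $CN^2\log N$ tubes in all.* — Proved in Appendix A.3.

Each point $\varphi\in\mathcal N_N$ accounts for only a bounded amount of likelihood. To see this, complete $\varphi$ to an orthogonal matrix $(\varphi,\varphi_\perp)$. Consider the polydisc of complex matrices
$$\psi=\varphi(I+U)+\varphi_\perp X,\qquad |U_{st}|\le2/N,\quad |X_{st}|\le3/\sqrt N. \tag{3.1}$$
Since $\psi^*\psi=(I+U)^*(I+U)+X^*X$, all these matrices satisfy the two norm conditions of Lemma 1. Let $W_\varphi(\bar a)$ be the average of $\|\psi_{\bar a}\|_F^2$ over the polydisc, and put $W_N=\sum_{\varphi\in\mathcal N_N}W_\varphi$. We extend these functions additively to sets of words.

**Lemma 4** *For every word $\bar a$ we have $\hat P_m(\bar a)\le CW_N(\bar a)$. If $\mathcal C$ is a prefix-free set of words of length at most $N$, then $\sum_{\bar b\in\mathcal C}W_\varphi(\bar a\bar b)\le CW_\varphi(\bar a)$.*

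*Proof.* By maximality, every model has a conjugate $\chi$ within distance $N^{-1/2}$ of some $\varphi\in\mathcal N_N$. Its coordinates in (3.1) satisfy $\|U\|\le1/N$ and $\|X\|\le\sqrt{2/N}$. So the polydisc with centre $\chi$ and radii $1/N$ and $1/\sqrt N$ lies in (3.1), and it fills a fixed fraction of the volume. The entries of $\psi_{\bar a}$ are holomorphic in $(U,X)$. The mean value inequality therefore gives $\|\chi_{\bar a}\|^2\le CW_\varphi(\bar a)$.

For the second claim, iterate $\sum_{b\in O}W_\varphi(\bar ab)\le(1+C/N)W_\varphi(\bar a)$ at most $N$ times. ∎

Hence $W_\varphi(O^N)\le C$ and $S_m(N)\le C|\mathcal N_N|$. Lemma 3 now gives both upper bounds of Theorem 1.

### 3.2 Weak probability clocks

Let $m=\ell=2$ and identify $\mathbb R^2$ with $\mathbb C$. The *clock* with parameters $(\eta,r,\theta_1,\theta_2)$ is the model
$$\varphi_1z=e^{i\theta_1}\frac{z\cos\eta+r\bar z\sin\eta}{\sqrt{1+r^2}},\qquad \varphi_2z=e^{i\theta_2}\frac{z\sin\eta-r\bar z\cos\eta}{\sqrt{1+r^2}} .$$
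Example (3.17) of [18] has $\tan\eta=\frac12$, $r=-\frac12$ and $(\theta_1,\theta_2)=(0.5,0)$. For $r=0$ the output is a coin with probabilities $p_1=\cos^2\eta$ and $p_2=\sin^2\eta$.

Describe the state $z$ by $\zeta=\bar z/z$, and put $\xi=r\zeta$. Then $\varphi_az=e^{i\theta_a}A_az$, where
$$(A_1,A_2)=\frac{(\cos\eta+\xi\sin\eta,\ \sin\eta-\xi\cos\eta)}{\sqrt{1+|\xi|^2}}. \tag{3.2}$$
Thus the letter $a$ has probability $|A_a|^2$, and it multiplies $\zeta$ by $e^{-2i(\theta_a+\arg A_a)}$.

Fix a nondegenerate compact interval $\mathcal I\subset(0,\pi/2)$ and a sufficiently small $r_0>0$. Call a clock *weak* if
$$\eta\in\mathcal I,\qquad 0\le r\le r_0,\qquad |\theta_a-\pi/4|\le r_0\quad(a=1,2).$$
We compare two processes through
$$Q_n(P,P')=\sum_{\bar a\in O^n}\sqrt{P(\bar a)P'(\bar a)},$$
the form whose limit is the inner product of the space $\mathcal D$ in [18]. For two clocks, the second marked by primes, put
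$$\sigma=\max_a|\theta_a-\theta_a'|,\qquad\tau=\sum_ap_a(\theta_a-\theta_a'),$$
$$\Delta^2=(\eta-\eta')^2+(r-r')^2+\sigma^2+\tau^2/r^2 .$$

**Theorem 2** *For two weak clocks with $r>0$ and $r'\le2r$, started in any states, and for every $n$,*
$$Q_n(P,P')\le C\exp\big(-cn\min\{r^2,\Delta^2\}\big).$$
— Proved in Appendix A.4.

The term $\tau^2/r^2$ is the source of both exceptions. To use it, fix $\eta_0\in\mathcal I$. The *grid of mesh $h$* consists of the weak clocks, started at $z=1$, with $r>0$ and
$$\eta-\eta_0,\ \ r,\ \ \theta_1-\theta_2\in h\mathbb Z,\qquad\theta_2\in rh\mathbb Z .$$
Let $\Gamma$ be a set of grid clocks with $r\ge r_*$, and let $nh^2\ge1$. Then every $\alpha\in\Gamma$ satisfies
$$\sum_{\beta\in\Gamma\setminus\{\alpha\}}Q_n(P_\alpha,P_\beta)\le Ce^{-cnh^2}+C|\Gamma|e^{-cnr_*^2}. \tag{3.3}$$

To check this, note first that pairs whose amplitudes differ by a factor greater than two contribute only to the last term: apply Theorem 2 with the larger amplitude as $r$. For the other pairs it remains to sum $e^{-cn\Delta^2}$. Suppose the first three grid coordinates of $\alpha$ and $\beta$ differ by $h\boldsymbol j$, with $\boldsymbol j\in\mathbb Z^3$. Then $\Delta^2\ge\frac14h^2|\boldsymbol j|^2+\tau^2/r^2$. For fixed $\boldsymbol j$, the number $\tau/r$ runs through an arithmetic progression of step at least $h/2$, and this progression contains $0$ when $\boldsymbol j=0$. Summing these Gaussian series gives (3.3).

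### 3.3 The lower bounds

Let $\alpha$ be uniformly distributed on a finite family $\Gamma$ of models, and let $Y^N$ be drawn from $P_\alpha$. The redundancy is at least the mutual information, so
$$R_m(N)\ge\log|\Gamma|-H(\alpha\mid Y^N). \tag{3.4}$$

*General $(m,\ell)$.* By Lemma 2, $F^m$ maps some set on which $|J|\ge c$ onto a cube in $\mathbb R^{d_m}$. Choose one model for each point of the lattice $N^{-1/2}\mathbb Z^{d_m}$ in this cube. By Lemma 1, rounding $\sqrt N\hat F^m$ recovers the lattice point up to an integer error with bounded second moment. Such an error has bounded entropy. Hence $R_m(N)\ge\frac12d_m\log N-C$.

*The case $m=\ell=2$.* Let $\Gamma$ consist of all grid clocks of mesh $h=N^{-1/2}$ with $r\ge N^{-1/3}$. Then
$$|\Gamma|\asymp\sum_{r\in h\mathbb Z\cap[N^{-1/3},\,r_0]}\frac1{rh^3}\asymp N^2\log N .$$
By the inequality $\sum x_\beta\le(\sum\sqrt{x_\beta})^2$, Jensen's inequality and (3.3),
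$$H(\alpha\mid Y^N)=\frac1{|\Gamma|}\sum_\alpha\mathbb E_\alpha\log\sum_\beta\frac{P_\beta(Y^N)}{P_\alpha(Y^N)}\le2\max_\alpha\log\sum_\beta Q_N(P_\alpha,P_\beta)\le C .$$
Together with (3.4), this completes the proof of Theorem 1. ∎

## 4 Choosing the Dimension by BIC

Fix an upper bound $M$. Let $\hat m_n$ be any maximizer over $1\le m\le M$ of
$$\log\hat P_m(Y^n)-\tfrac12d_m\log n .$$

**Theorem 3** (i) *Let $m_0\le M$ and $(m_0,\ell)\ne(1,2)$. For almost every $\varphi^0\in\mathcal V_{m_0}$ and every unit vector $u$, we have $P_{\varphi^0,u}$-almost surely $\hat m_n=m_0$ for all large $n$.*

(ii) *Let $\ell=2$, and let the $Y_t$ be independent with $\Pr(Y_t=1)=p\in(0,1)$. Then almost surely*
$$\limsup_{n\to\infty}\ \frac{\hat P_2(Y^n)}{n^{3/2}\hat P_1(Y^n)}=\infty .$$
*Since $d_2-d_1=3$, it follows that $\hat m_n\ne1$ infinitely often whenever $M\ge2$.*

### 4.1 Consistency outside the exceptional case

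We prove (i) by excluding each $m\ne m_0$. Write $P=P_{\varphi^0,u}$.

**Dimensions $m>m_0$.** Here $(m,\ell)\ne(2,2)$. Put $d=d_m$ and $d_0=d_{m_0}$. Let $\mathcal L_N$ be the set of words of length $N$ with $|\Phi_m(\hat F^m)|\le N^{-1/4}$. By Lemmas 1 and 2, a source of dimension $m_0$ with $J\ne0$ almost surely has $Y^N\in\mathcal L_N$ for all large $N$.

Form $W_N$ in dimension $m$. We claim that for some $\delta>0$,
$$W_N(\mathcal L_N)\le CN^{d/2-\delta}. \tag{4.1}$$
The function $f=J^{1+\deg\Phi_m}\,\Phi_m(F^m)$ is a conjugation-invariant polynomial that does not vanish identically on $\mathcal V_m$. Like every nonzero analytic function on a compact connected analytic manifold, it satisfies $\operatorname{vol}\{|f|\le t\}\le Ct^c$. We split the points $\varphi\in\mathcal N_N$ into two kinds.

- If $|f(\varphi)|<N^{-1/8}$, the tube of $\varphi$ lies in $\{|f|\le2N^{-1/8}\}$. By Lemma 3 there are at most $CN^{d/2-\delta}$ such points, and each contributes at most $C$.
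- Otherwise $|J(\varphi)|$ and $|\Phi_m(F^m(\varphi))|$ are both at least $cN^{-1/8}$. Every word in $\mathcal L_N$ then has $|\hat F^m-F^m(\varphi)|\ge cN^{-1/8}$. Lemma 1 gives $W_\varphi(\mathcal L_N)\le Ce^{-c\sqrt N}$.

This proves (4.1).

Next we average over the true model, following an idea of Rissanen [11]; see also [1]. It suffices to treat $\varphi^0$ in a compact set $\mathcal K$ on which $J\neq0$ and $F^{m_0}$ is a submersion. Put
$$\mathcal T_N(\varphi^0)=\{\bar a\in\mathcal L_N:\ |\hat F^{m_0}(\bar a)-F^{m_0}(\varphi^0)|\le N^{-1/2}\log N\}.$$
By Lemma 1, almost surely $Y^N\in\mathcal T_N(\varphi^0)$ for all large $N$. A given word belongs to $\mathcal T_N(\varphi^0)$ only for a set of $\varphi^0\in\mathcal K$ of volume at most $C(N^{-1/2}\log N)^{d_0}$. Hence
$$\int_{\mathcal K}N^{-(d-d_0)/2}\,W_N(\mathcal T_N(\varphi^0))\,d\varphi^0\le CN^{-\delta}(\log N)^{d_0}. \tag{4.2}$$
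For almost every $\varphi^0\in\mathcal K$, the integrand is therefore summable over $N=2,4,8,\dots$.

If BIC chooses $m$ at a time $n\in[N,2N]$, then
$$P(Y^n)\le\hat P_{m_0}(Y^n)\le N^{-(d-d_0)/2}\hat P_m(Y^n).$$
Stop at the first such time and apply Lemma 4. The probability that such a time exists and $Y^N\in\mathcal T_N(\varphi^0)$ is at most $C$ times the integrand of (4.2), whatever $u$ is. The Borel–Cantelli lemma now excludes $m$.

**Dimensions $m<m_0$.** We may assume that $\varphi^0$ is irreducible and $\Phi_{m_0}(F^{m_0}(\varphi^0))\neq0$. Let $\mu=\mu_{\varphi^0}$, with entropy rate $h_\mu$. Let $\Omega$ be the set of infinite sequences whose word frequencies converge to $\mu$.

For $\psi\in\mathcal V_m$ we have $P_{\psi,v}(\Omega)=v^{\mathsf T}Xv$ for some $X\succeq0$. Since $\Omega$ is shift-invariant, $T_\psi X=X$. Suppose $X\ne0$. By (F), we can restrict $\psi$ to a minimal invariant subspace of the top eigenspace of $X$. This gives an irreducible model of dimension less than $m_0$ under which $\Omega$ has positive probability. Its stationary law is then $\mu$, which contradicts Lemma 2(ii).

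So $X=0$, and the process $\nu(\bar a)=\|\psi_{\bar a}\|_F^2/m$ is singular to $\mu$. The relative entropy $\mathrm{KL}_n(\mu\|\nu)$ on $O^n$ therefore tends to infinity. Thus for some $n$,
$$\mathbb E_\mu\log\|\psi_{Y^n}\|^2\le\log m-nh_\mu-\mathrm{KL}_n(\mu\|\nu)<-nh_\mu .$$
The left side stays below $-nh_\mu$ when the norm is replaced by its supremum over a small neighbourhood of $\psi$. This supremum is submultiplicative. Kingman's theorem and compactness of $\mathcal V_m$ give
$$\limsup_{n\to\infty}\tfrac1n\log\hat P_m(Y^n)<-h_\mu\qquad\mu\text{-almost surely}.$$
Since $P\ll\mu$, this also holds $P$-almost surely. Moreover $\frac1n\log P(Y^n)\to-h_\mu$, by the Shannon–McMillan–Breiman theorem and the convergence of $P(Y^n)/\mu(Y^n)$ to a positive limit. So $\hat P_m/\hat P_{m_0}$ decays exponentially, which excludes $m$. ∎

*Remark.* If the penalty is multiplied by any constant greater than $1$, the argument needs only $W_N(O^N)\le CN^{d/2}\log N$ in place of (4.1). That bound holds for all $(m,\ell)$. So for almost every coin, BIC lies exactly at the threshold of consistency.

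### 4.2 Clocks in coin tosses

We prove (ii). Let $P_0$ be the law of the coin, with $p=\cos^2\eta_0$. For constants $K_1,K_2,K_3,B\ge1$ and $\delta_0\in(0,1)$, put
$$r_*^2=\frac{K_1\log N}N,\qquad h=\frac{K_2}{\sqrt N},\qquad\lambda=BN^{3/2},\qquad n_0=\lfloor\delta_0N\rfloor .$$
Let $\Gamma$ be the set of grid clocks of mesh $h$ with $\eta=\eta_0$ and $r_*\le r\le2r_*$. Counting the values of $r$, $\theta_1-\theta_2$ and $\theta_2$ gives
$$|\Gamma|\asymp\frac{r_*}h\cdot\frac1h\cdot\frac1{r_*h}=K_2^{-3}N^{3/2}.$$

We find a clock that fits the tosses by a change of measure, as in the analysis of scan statistics [16]. Let $t_\alpha$ be the first time at which $\Lambda_n^\alpha=P_\alpha(Y^n)/P_0(Y^n)$ is at least $\lambda$. Each letter changes this ratio by a factor $1+\mathcal O(r_*)$, so $\Lambda^\alpha_n\le2\lambda$ for $n\le t_\alpha$. Let $D_n$ be the number of 1's in $Y^n$ minus $np$. Define
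$$\mathcal G_\alpha=\big\{n_0<t_\alpha\le N,\quad |D_{t_\alpha}|\le K_3\sqrt N,\quad t_\beta>t_\alpha\text{ for all }\beta\in\Gamma\setminus\{\alpha\}\big\}.$$

**Lemma 5** *The constants $K_1,K_2,K_3,\delta_0$ can be fixed, depending only on $p$, so that the following holds. For every sufficiently large $B$ and all $N\ge N(B)$, we have $P_\alpha(\mathcal G_\alpha)\ge\frac12$ for all $\alpha\in\Gamma$.* — Proved in Appendix A.5.

The events $\mathcal G_\alpha$ are disjoint, and $\mathcal G_\alpha$ is determined at time $t_\alpha$. Hence
$$P_0\Big(\bigcup_\alpha\mathcal G_\alpha\Big)\ge\sum_\alpha\frac{P_\alpha(\mathcal G_\alpha)}{2\lambda}\ge\frac cB . \tag{4.3}$$
Relative entropy is at most the $\chi^2$ distance, so $\hat P_1(Y^n)/P_0(Y^n)\le\exp\big(D_n^2/(np(1-p))\big)$. On $\mathcal G_\alpha$, at time $n=t_\alpha$, we therefore have
$$P_\alpha(Y^n)\ge c_1B\,n^{3/2}\hat P_1(Y^n), \tag{4.4}$$
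where $c_1>0$ does not depend on $B$.

It remains to pass from positive probability to probability one. Let
$$\Xi=\lim_{s\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\varphi}\ \frac{\|\varphi_{Y^n}\|^2}{n^{3/2}\hat P_1(Y^n)},$$
where the supremum is over weak clocks with $\eta=\eta_0$ and $r\le s$. By (4.3), (4.4) and the reverse Fatou lemma, $P_0(\Xi\ge c_1B)>0$ for every large $B$.

For these clocks $\varphi_a$ is within $\mathcal O(s)$ of $\sqrt{p_a}$ times a rotation. Hence $\|\varphi_{a\bar x}\|^2=(p_a+\mathcal O(s))\|\varphi_{\bar x}\|^2$. Also, $\hat P_1(a\bar x)/\hat P_1(\bar x)$ lies between the frequencies of $a$ in $\bar x$ and in $a\bar x$, so it tends to $p_a$ almost surely. Thus $\Xi$ is almost surely shift-invariant. By ergodicity it is almost surely constant, and the constant must be $\infty$. ∎

## 5 Conclusion and Future Work

Real norm-OOMs of fixed dimension have the complexity predicted by their $(\ell-1)m^2$ identifiable parameters, except in dimension two over two letters. There the weak clocks add $\log\log N$ to the regret. They also make BIC fail to be strongly consistent for coins.

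Three questions remain open here.

- Our constants depend on $m$ and $\ell$. Controlling this dependence could remove the bound $M$ from Theorem 3(i).
- Theorem 3(i) leaves out a null set of sources. We do not know whether this is necessary for sources of minimal dimension $m_0$.
- Our results concern the global maximum of the likelihood. We do not know how often the local algorithm of [18] finds the spurious clocks.

## A Proofs

### A.1 Proof of Lemma 1

Generate letters as follows. In the unit state $u_s$, choose $a$ with probability proportional to $\|\psi_au_s\|^2$, and set $u_{s+1}=\psi_au_s/\|\psi_au_s\|$. The normalizing constants are $1+\mathcal O(1/N)$. So for words of length $N$, the weight $\|\psi_{\bar a}u\|^2$ is at most $C$ times the resulting probability.

Write $X=X_{\bar b}$, so that $\|X\|\le C/|J|$. Put
$$x_s=\mathbf 1[\bar b\text{ follows time }s]-F_{\bar b}(\varphi)-u_s^*Xu_s+u_{s+1}^*Xu_{s+1}.$$
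This variable is bounded by $C/|J|$ and is known at time $s+|\bar b|$. By (2.1), its conditional mean at time $s$ is $\mathcal O(N^{-1/2}/|J|)$. The sum over $0\le s\le N-|\bar b|$ telescopes to $N(\hat F_{\bar b}-F_{\bar b})+\mathcal O(1/|J|)$. Split the sum into residue classes modulo $|\bar b|$ and apply Azuma's inequality to each class. ∎

### A.2 Proof of Lemma 2

Call $\varphi$ *full* if its operators generate the algebra of all $m\times m$ matrices. For an example, take $\varphi_1$ diagonal with distinct entries in $(0,1)$, take $\varphi_2$ to be a cyclic permutation matrix times $(I-\varphi_1^2)^{1/2}$, and let the other operators vanish. Failure to be full is an algebraic condition. So almost every model is full, and hence irreducible.

Let $\mathcal U$ be the nonempty open set of full models for which $\varphi_1$ has a simple, nonzero, strictly dominant real eigenvalue. Let $xy^{\mathsf T}$ be the corresponding spectral projection. From $F_{\bar b}=\operatorname{tr}(\varphi_{\bar b}\Pi\varphi_{\bar b}^{\mathsf T})$ and $\Pi\succ0$ we get
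$$\lim_{n\to\infty}F_{1^n\bar b1^n}/F_{1^{2n}}=(y^{\mathsf T}\varphi_{\bar b}x)^2 .$$
By irreducibility, $(y,\varphi,x)$ is a minimal linear representation of $\bar b\mapsto y^{\mathsf T}\varphi_{\bar b}x$. A minimal representation of dimension $m$ is determined up to similarity by its values on words of length less than $2m$ [2]. Only finitely many signs of these values are unknown. So the frequencies determine $\varphi\in\mathcal U$ up to finitely many similarity classes.

If $(G\varphi_aG^{-1})_a$ also lies in $\mathcal V_m$, then $T_\varphi(G^{\mathsf T}G)=G^{\mathsf T}G$, and (F) shows that $G^{\mathsf T}G$ is scalar. Thus each common level set of all the $F_{\bar b}$ in $\mathcal U$ lies in finitely many orbits, each of dimension at most $k_m$.

Let $q$ be the largest dimension, over $\mathcal U$, of the span of the differentials $dF_{\bar b}$. Near a point where it is attained, the constant rank theorem gives a manifold of dimension $d_m+k_m-q$ on which all $F_{\bar b}$ are constant. Hence $q\ge d_m$. Choose $d_m$ words with independent differentials at that point. By analyticity, after clearing powers of $J$, the map $F^m$ is a submersion almost everywhere.

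For $m'<m$, the full models in $\mathcal V_{m'}$ have stabilizer $\{\pm I\}$, so their orbits have dimension $k_{m'}$. On these models $F^m$ has rank at most $d_{m'}<d_m$. Their image is thus a semialgebraic set with empty interior, and a nonzero polynomial vanishes on it. By continuity it vanishes at $F^m(\psi)$ whenever $J(\psi)\ne0$.

Let $\Phi_m$ be the product of these polynomials over $m'<m$. This proves (ii). Since $F^m$ is a submersion almost everywhere on $\mathcal V_m$, (i) follows. ∎

### A.3 Proof of Lemma 3

Write $d=d_m$ and $k=k_m$. With $H$ ranging over antisymmetric $m\times m$ matrices, define
$$\omega_N(\psi)=\operatorname{Leb}\{H:\ \|H\|\le N,\ \|H-T_\psi H\|\le1\}.$$
For $m=1$ put $\omega_N=1$.

**Step 1: the integral of $\omega_N$ over each tube is at least $cN^{-d/2}$.** The map
$$(H,X)\mapsto\varphi e^H(I-X^{\mathsf T}X)^{1/2}+\varphi_\perp X$$
is a chart at $\varphi$, in which $\rho^2=\mathcal O(\|H\|+\|X\|^2)$. So the ball $\mathcal B$ of radius $\frac12N^{-1/2}$ has volume at least $cN^{-d/2-k}$. By invariance of vol,
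$$\operatorname{vol}(\mathcal B)=\int_{\text{tube}}\operatorname{Haar}\{g\in G_m:\ g\cdot\psi\in\mathcal B\}\,d\psi .$$

Cut $G_m$ into finitely many pieces of diameter at most $\frac12$. Suppose $g_0$ and $g$ lie in one piece and both send $\psi$ into $\mathcal B$. Then $w=g_0^{-1}g$ satisfies $\|w-I\|\le\frac12$ and
$$\|w-T_\psi w\|=\rho(\psi,w\cdot\psi)^2\le1/N .$$
Hence $\frac N2(w-w^{\mathsf T})$ belongs to the set defining $\omega_N(\psi)$. On $\|w-I\|\le\frac12$, the map $w\mapsto\frac12(w-w^{\mathsf T})$ has the smooth inverse $H\mapsto H+(I+H^2)^{1/2}$. The integrand is therefore at most $CN^{-k}\omega_N(\psi)$.

This proves Step 1. Since tubes are disjoint, $A$ contains at most $CN^{d/2}\int_A\omega_N$ of them. The case $m=1$ is finished, so let $m\ge2$.

**Step 2: a tail estimate.** Let $K$ be a real antisymmetric $n\times n$ matrix, $n\ge2$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $iK$, and put $g_s=1+\mu_1-\mu_s$. For a uniform orthonormal pair $(x,y)$ in $\mathbb R^n$ and $1\le t\le4$, we claim that
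$$\pi_t(K):=\Pr(x^{\mathsf T}Ky\ge\mu_1-t)\asymp g_n\prod_{s=1}^ng_s^{-1}, \tag{A.1}$$
with constants depending only on $n$.

For $n=2$ this is clear. For $n\ge3$, put $s'=n+1-s$ and choose an orthonormal eigenbasis with $\overline{e_s}=e_{s'}$. The line spanned by $v=(x-iy)/\sqrt2$ has a smooth positive density on the projective quadric $\sum_sv_sv_{s'}=0$, and this density does not depend on $K$. Since $x^{\mathsf T}Ky=v^*(iK)v$, the event in (A.1) is
$$\sum_s(g_s-1)|v_s|^2\le t .$$
For $j\ne j'$, the ratios $z_s=v_s/v_j$ with $s\ne j,j'$ form a chart, in which $z_{j'}=-\frac12\sum_{s\ne j,j'}z_sz_{s'}$.

For the upper bound, the equation of the quadric shows that $|v_j|^2\ge1/(2n)$ for some $j\ne j'$. On the event we then have $g_j\le C$ and $|z_s|^2\le C/g_s$. This has probability at most $C\prod_{s\ne j,j'}g_s^{-1}\le Cg_n\prod_sg_s^{-1}$.

For the lower bound, take $j=1$ and $|z_s|^2\le c/g_s$ for $1<s<n$. Since $g_sg_{s'}\ge g_s+g_{s'}-1=g_n$, we get $g_n|z_n|^2\le n^2c^2$. The event therefore holds when $c$ is small. This proves (A.1).

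**Step 3: integrating $\omega_N$.** Let $j=\lfloor m/2\rfloor$. Every antisymmetric $H$ is orthogonally conjugate to a standard block matrix $H_\kappa$ with block weights $\kappa_1\ge\dots\ge\kappa_j\ge0$. For an integer vector $\kappa$, let $\Sigma_\kappa$ be the set of $H$ whose weights have integer parts $\kappa$. With $\varphi$ uniform on $\mathcal V_m$, put
$$I_\kappa=\int_{\Sigma_\kappa}\Pr(\|H-T_\varphi H\|\le1)\,dH .$$

Each $H\in\Sigma_\kappa$ is within distance $1$ of a conjugate $H'$ of $H_\kappa$. Moreover $T_\varphi H'$ has the same law as $K=T_\varphi H_\kappa$. So the integrand is at most $\Pr(\|H-K\|\le2)$. By Fubini's theorem, $I_\kappa\le C\Pr(\mathcal E)$, where $\mathcal E$ is the event that $K$ is within distance $3$ of a conjugate of $H_\kappa$.

Take a uniform orthonormal pair $(x,y)$ in $\mathbb R^m$, independent of $\varphi$. Given any $\varphi\in\mathcal E$, the event $x^{\mathsf T}Ky\ge\kappa_1-4$ has probability at least $\pi_1(H_\kappa)$. Its unconditional probability is $\pi_4(I_\ell\otimes H_\kappa)$, because $(\varphi x,\varphi y)$ is a uniform orthonormal pair in $\mathbb R^{m\ell}$. By (A.1), with $g_s$ computed for $H_\kappa$,
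$$I_\kappa\le C\,\frac{\pi_4(I_\ell\otimes H_\kappa)}{\pi_1(H_\kappa)}\le C\prod_{s=1}^mg_s^{-(\ell-1)} .$$
Here $g_s=1+\kappa_1-\kappa_s$ for $s\le j$, and $g_s\ge1+\kappa_1$ for the other $\lceil m/2\rceil$ indices. Therefore
$$\sum_{\kappa:\ \kappa_1=t}I_\kappa\le C(1+t)^{-(\ell-1)\lceil m/2\rceil}\,\log^{j-1}(2+t). \tag{A.2}$$

For $m=\ell=2$, summing over $t\le N$ gives $\int\omega_N\le C\log N$.

In every other case $(\ell-1)\lceil m/2\rceil\ge2$. Treating $\|H\|\le R$ and $\|H\|>R$ separately gives
$$\int_A\omega_N\le C\big(R^k\operatorname{vol}(A)+R^{-1/2}\big)\qquad(R\ge1).$$
The choice $R=\operatorname{vol}(A)^{-2/(2k+1)}$ finishes the proof. ∎

### A.4 Proof of Theorem 2

Until the last paragraph of this proof, the constants do not depend on $r_0$.

Run both clocks on the same word. For a function $f$ of the two states, let
$$\langle f\rangle_t=\sum_{\bar a\in O^t}\sqrt{P(\bar a)P'(\bar a)}\ f(\zeta_{\bar a},\zeta'_{\bar a}),$$
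so that $Q_t=\langle1\rangle_t$. Put $q_a=|A_a||A_a'|$ and
$$w=1-q_1-q_2=\tfrac12\sum_a(|A_a|-|A_a'|)^2 .$$
Then $Q_t-Q_{t+1}=\langle w\rangle_t$.

Let $L=\lceil r^{-2}\rceil$ and $\epsilon=1-Q_{3L+2}$. We show that, for all initial states,
$$\epsilon\le r_0\quad\Longrightarrow\quad\Delta^2\le C\epsilon/L. \tag{A.3}$$
Assume $\epsilon\le r_0$, so that $Q_t\ge\frac12$ for $t\le3L+2$. Put
$$v=|\eta-\eta'|+|\xi-\xi'|,\qquad E^2=L^{-1}\sum_{t<3L}\langle v^2\rangle_t .$$
Then $|\eta-\eta'|\le E$ and $|r-r'|\le E$.

**Step 1: three letters reveal the state.** For $s=0,1,2$, let $f_s(\eta,\xi,\theta_1)$ be the probability of the letter 1 after the word $1^s$. It is a smooth function. By (3.2),
$$f_s=\cos^2\eta+\sin2\eta\ \operatorname{Re}\big((-i)^s\xi\big)+\text{remainder},$$
where the gradient of the remainder in $(\eta,\xi)$ is $\mathcal O(r_0)$. The three leading terms form a bi-Lipschitz function of $(\eta,\xi)$. Also $\partial f_s/\partial\theta_1=\mathcal O(|\xi|)$. Hence
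$$v\le C\sum_s|f_s-f_s'|+Cr\sigma .$$
Since $q_1\ge c$, we have $\langle|f_s-f_s'|^2\rangle_t\le C\langle w\rangle_{t+s}$. Summing over $t$ gives
$$E^2\le C(\epsilon/L+r^2\sigma^2). \tag{A.4}$$
In particular $E\le C\sqrt{r_0}\,r$, and so $v\le Cr$ for all pairs of states.

**Step 2: the relative phase.** Let $Z=\zeta'/\zeta$. Then $|Z-1|\le2v/r$. The letter $a$ multiplies $Z$ by $e^{2i\delta_a}$, where
$$\delta_a=\theta_a-\theta_a'+\arg A_a-\arg A_a'=\theta_a-\theta_a'+\mathcal O(v).$$
Therefore
$$\langle Z\rangle_t-\langle Z\rangle_{t+1}=\langle\gamma Z\rangle_t,\qquad\gamma=1-\sum_aq_ae^{2i\delta_a}.$$

The terms $\arg A_a-\arg A_a'$ nearly cancel on average. Indeed, by (3.2),
$$\sum_aq_a\sin(\arg A_a-\arg A_a')=\frac{\operatorname{Im}\big[(1+\xi\bar\xi')\cos(\eta-\eta')+(\xi-\bar\xi')\sin(\eta-\eta')\big]}{\sqrt{(1+r^2)(1+r'^2)}}=\mathcal O(rv).$$
We also have $q_a=p_a+\mathcal O(r)$, $w=\mathcal O(v^2)$ and $\operatorname{Re}\gamma=w+2\sum_aq_a\sin^2\delta_a$. Consequently
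$$c\sigma^2-Cv^2\le\operatorname{Re}\gamma\le C(\sigma^2+v^2),\qquad\operatorname{Im}\gamma=-2\tau+\mathcal O(rv+r\sigma+\sigma^2). \tag{A.5}$$

**Step 3: averaging over time.** Choose $t_0\in[0,L)$ and $t_1\in[2L,3L)$ at which $\langle v^2\rangle_t\le E^2$. Write $[f]=L^{-1}\sum_{t_0\le t<t_1}\langle f\rangle_t$. Then $\frac12\le[1]\le3$, $[v^2]\le E^2$ and $[v]\le2E$.

The sum $[\gamma Z]$ telescopes. Using $\operatorname{Re}Z=1-\frac12|Z-1|^2$ and $1/L\le r^2$, we obtain
$$\operatorname{Re}[\gamma Z]\le\epsilon/L+CE^2,\qquad|\operatorname{Im}[\gamma Z]|\le CrE. \tag{A.6}$$

By (A.5), $\operatorname{Im}(\gamma Z)=-2\tau\operatorname{Re}Z+\mathcal O(rv+r\sigma+\sigma^2)$. Also $[\operatorname{Re}Z]\ge\frac12-2E^2/r^2\ge\frac14$. So the second half of (A.6) gives
$$|\tau|\le C(rE+r\sigma+\sigma^2). \tag{A.7}$$

Next use $\operatorname{Re}(\gamma Z)\ge\operatorname{Re}\gamma-2|\gamma|v/r$. Together with (A.5)–(A.7), this gives
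$$\sigma^2\le C\big(\epsilon/L+E^2+E\sigma+\sigma^2E/r\big).$$
Since $E/r\le C\sqrt{r_0}$, for small $r_0$ we get $\sigma^2\le C(\epsilon/L+E^2)$. Inserting this in (A.4) and using $r\le r_0$ yields $E^2+\sigma^2\le C\epsilon/L$. In particular $\sigma\le Cr$, so (A.7) gives $|\tau|/r\le C(E+\sigma)$. This proves (A.3).

Now fix $r_0$. By (A.3), $Q_{3L+2}\le1-c\min\{1,L\Delta^2\}$ for all initial states. Applying this to $\lfloor n/(3L+2)\rfloor$ consecutive blocks proves the theorem. ∎

### A.5 Proof of Lemma 5

We bound the $P_\alpha$-probability of each way in which $\mathcal G_\alpha$ can fail. All estimates are uniform in $\alpha$. Primes refer to a second clock $\beta\in\Gamma$.

**Late crossing.** Apply Theorem 2 with $r'=0$:
$$P_\alpha(t_\alpha>N)\le\sqrt\lambda\,Q_N(P_\alpha,P_0)\le C\sqrt\lambda\,N^{-cK_1}.$$
Fix $K_1$ so that $cK_1\ge1$. This probability then tends to zero.

**Atypical counts.** Let $\omega=\sum_ap_ae^{-2i\theta_a}$, which is close to $-i$. Under $P_\alpha$, the next value of $\zeta$ has conditional mean $\omega\zeta+\mathcal O(r_*)$. Also $|A_1|^2=p+\sin2\eta_0\operatorname{Re}\xi+\mathcal O(r_*^2)$. Hence
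$$D_n+\sin2\eta_0\,\operatorname{Re}\frac{\xi_n}{1-\omega}$$
has bounded increments with conditional means $\mathcal O(r_*^2)$. Since $Nr_*^2=o(\sqrt N)$, Doob's maximal inequality lets us fix $K_3$ with
$$P_\alpha\Big(\max_{n\le N}|D_n|>K_3\sqrt N\Big)\le\tfrac18 .$$

**Early crossing.** For a function $f$ of the two states, the $P_\alpha$-conditional mean of $\Lambda^\beta f$ after one more letter is $\Lambda^\beta\mathcal Mf$, where
$$\mathcal Mf=\sum_ap_a^{-1}|A_a|^2|A_a'|^2\,f(\text{states after }a).$$
A direct computation gives
$$\mathcal M1=1+\frac{(|A_1|^2-p)(|A_1'|^2-p)}{p(1-p)}=1+2rr'\operatorname{Re}(Z+\zeta\zeta')+\mathcal O(r_*^3), \tag{A.8}$$
with $Z=\zeta'/\zeta$ as before. So $\Lambda^\beta_n(1+Cr_*^2)^{-n}$ is a nonnegative $P_\alpha$-supermartingale. Fix $\delta_0$ with $C\delta_0K_1\le1$. The maximal inequality then gives, for every $\beta$ including $\beta=\alpha$,
$$P_\alpha(t_\beta\le n_0)\le\lambda^{-1}N^{C\delta_0K_1}\le N^{-1/2}. \tag{A.9}$$

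**Far competitors.** Put
$$\gamma_0=1-\sum_ap_ae^{2i(\theta_a-\theta_a')},\qquad\gamma_1=1-\sum_ap_ae^{-2i(\theta_a+\theta_a')}.$$
Then $|\gamma_0|\asymp\sigma^2+|\tau|$ and $|\gamma_1|\ge1$. Call $\beta$ *far* if $|\gamma_0|\ge N^2r_*^6$.

By (3.2), $A_a=\sqrt{p_a}(1+y_a\xi)+\mathcal O(r_*^2)$, where $(y_1,y_2)=(\tan\eta_0,-\cot\eta_0)$. Since $\sum_ap_ay_a=0$,
$$\mathcal MZ=Z\sum_ap_a^{-1}e^{2i(\theta_a-\theta_a')}\big(A_a\overline{A_a'}\big)^2=(1-\gamma_0)Z+\mathcal O(r_*\sigma+r_*^2).$$
Similarly $\mathcal M(\zeta\zeta')=(1-\gamma_1)\zeta\zeta'+\mathcal O(r_*)$. Define
$$V=1+2rr'\operatorname{Re}\big(Z/\gamma_0+\zeta\zeta'/\gamma_1\big).$$
For far $\beta$ we have $V=1+o(1)$. By (A.8) and $\sigma\le C|\gamma_0|^{1/2}$,
$$|\mathcal MV-V|\le C\big(r_*^3+r_*^3|\gamma_0|^{-1/2}+r_*^4|\gamma_0|^{-1}\big)\le C/N .$$
So $\Lambda_n^\beta V_n(1+C/N)^{-n}$ is a nonnegative $P_\alpha$-supermartingale, and $P_\alpha(t_\beta\le N)\le C/\lambda$. The sum over all far $\beta$ is at most $C|\Gamma|/\lambda\le C/B$. This is at most $\frac18$ for large $B$.

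**Near competitors.** The remaining clocks have $\sigma^2+|\tau|\le C(\log N)^3/N$. They allow $\mathcal O(\log^{1/2}N)$ values of $r'$ and $\mathcal O(\log^{3/2}N)$ values of $\theta_1'-\theta_2'$. For each such choice there are $\mathcal O(\log^{5/2}N)$ values of $\theta_2'$. So there are at most $\log^5N$ of these clocks. By (A.9), the probability that one of them crosses by time $n_0$ tends to zero.

If $t_\beta\le\min\{t_\alpha,N\}$, then $\Lambda^\alpha\le2\lambda\le2\Lambda^\beta$ at time $t_\beta$. The process $(\Lambda^\alpha\Lambda^\beta)^{1/2}$ is a nonnegative $P_0$-supermartingale. Changing measure and stopping gives
$$P_\alpha\big(n_0<t_\beta\le\min\{t_\alpha,N\}\big)\le\sqrt2\ \mathbb E_0\Big[(\Lambda_{t_\beta}^\alpha\Lambda_{t_\beta}^\beta)^{1/2};\ n_0<t_\beta\le N\Big]\le\sqrt2\,Q_{n_0}(P_\alpha,P_\beta).$$
Apply (3.3) to the near clocks alone, taking $K_2$ large enough that $n_0h^2\ge1$. The sum over near $\beta\ne\alpha$ is at most
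$$Ce^{-c\delta_0K_2^2}+C(\log N)^5N^{-c\delta_0K_1}.$$
Fix $K_2$ so that the first term is at most $\frac18$. The second term tends to zero.

The total failure probability is at most $\frac38+o(1)$, which proves the lemma. ∎
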